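\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\C[1]{\mathcal{#1}}
\newcommand\B[1]{\bm{#1}}
\newcommand\Prb{\mathbb{P}}
\newcommand\Ex{\mathbb{E}}
\newcommand\RN{\mathbb{R}}
\newcommand\ZN{\mathbb{Z}}
\newcommand\OR{\mathrm{OR}}
\newcommand\pa{\mathrm{pa}}
\newcommand\Do{\mathrm{do}}
\newcommand\ii{\mathrm{i}}
\newcommand\sA{\mathsf{A}}
\newcommand\sB{\mathsf{B}}
\newcommand\sN{\mathsf{N}}
\newcommand\CI{\mathrel{\perp\mkern-10mu\perp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Markov Properties for Differential-Algebraic\\
Causal Models and Their Equilibria}
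\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural dynamical causal models (SDCMs) describe a system by random
differential equations of any order, including order zero. Bongers, Blom and
Mooij proved that their solutions obey the $\sigma$-separation Markov property
and that their equilibration commutes with intervention. These results leave
open how much dependence remains when we condition on variables that cut a
feedback loop. For locally Lipschitz models we prove that, across any
$d$-separation, all conditional odds ratios are at most
$((1+\rho^2)/(1-\rho^2))^D$. Here $\rho<1$ is the gain of the purely algebraic
loops and $D$ is the dimension of the randomness. No densities are needed, and
the bound is attained. In particular, the $d$-separation Markov property holds
exactly if the randomness is finite-dimensional and every loop contains one
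integration. The same bound holds for the equilibrium states under steady
interventions, for arbitrary noise, with $D$ the dimension of the conditioning
variables. Finally, we construct a globally Lipschitz SDCM without algebraic
loops, driven by infinite-dimensional noise, for which the $d$-separation
Markov property fails.
\end{abstract}

\section{Introduction}

Models of mechanical, chemical and economic systems often combine differential
equations with algebraic ones. An algebraic equation typically stands for a
component that adjusts so quickly that it can be treated as equilibrated. Such
models usually contain feedback, and a feedback loop may pass through equations
of both kinds. To test their causal structure against data, one needs to know
which conditional independences that structure implies.

Bongers, Blom and Mooij \cite{BBM} introduced structural dynamical causal models
(SDCMs) for systems of this kind. They proved a Markov property for the solution
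paths in terms of $\sigma$-separation (their Theorem~3.33). They also proved
that the equilibrium states of a steady SDCM solve a structural causal model
(SCM), and that passing to this SCM commutes with intervention (their
Theorems~4.11 and~4.18). Under $\sigma$-separation, a conditioned node cannot
block a walk through an edge that lies on a cycle. The stronger Markov property
based on $d$-separation has no such exception, but it fails for nonlinear cyclic
SCMs \cite{Spi95}, and hence for SDCMs.

In this work we determine the size of this failure. Write $\OR$ for the largest
conditional odds ratio, which equals $1$ exactly under conditional independence.
We prove that, if $C$ $d$-separates $A$ from $B$, then
\begin{equation}\label{eq:main}
  \OR(\B X_A;\B X_B\mid \B X_C)\le Q(\rho)^{D},
  \qquad Q(\rho):=\frac{1+\rho^2}{1-\rho^2}.
\end{equation}
The number $D$ is the dimension of the randomness in the model. The number
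$\rho<1$ is the gain of those loops that contain no integration. All other
feedback, however strong, leaves the bound unchanged.

\paragraph*{Related work}
For static models, Spirtes \cite{Spi95} established the $d$-separation Markov
property in the linear case. He traced its failure in the nonlinear case to a
Jacobian determinant that does not factorize. The property holds for discrete
models under suitable unique solvability conditions \cite{PD96,Nea00,FM17}. The
general theory of $\sigma$-separation is developed in \cite{FM17,BFPM21}.
Equilibria of differential equations were related to SCMs in \cite{MJS13,BBM},
and partially equilibrated systems were studied in \cite{IS94}.

For whole trajectories, Markov properties that cut through cycles are known for
dynamic and continuous-time Bayesian networks \cite{Nie24}, for interacting
diffusions with nondegenerate noise \cite{LRW21}, and for jump processes
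\cite{GR22}. The closest recent work is by Boeken and Mooij \cite{BM26}. They
prove the $\sigma$-separation Markov property for a general class of causal
stochastic differential equations, and the $d$-separation Markov property for a
class with additive Brownian noise. The latter theorem does not cover ordinary
differential equations with random parameters, or loops through algebraic
equations. Conversely, our theorem does not cover their class, since Brownian
motion is infinite-dimensional.

\paragraph*{Contributions}
For locally Lipschitz SDCMs, we:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item prove \eqref{eq:main}, and thereby strengthen the Markov property of
\cite{BBM} from $\sigma$-separation to $d$-separation for models without
algebraic loops, provided the randomness on one side of the separation is
finite-dimensional (Theorem~\ref{thm:markov});
\item add a quantitative Markov property to the equilibration theorems of
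\cite{BBM}, with no assumption on the noise distribution
(Theorem~\ref{thm:equilibrium});
\item show that the bound is attained for every $\rho\in[0,1)$ and every even
$D\ge2$ (Proposition~\ref{prop:sharp});
\item show that the dimension hypothesis in (i) cannot be removed
(Theorem~\ref{thm:counter}).
\end{enumerate}
Our hypotheses are stronger than those of \cite[Theorem~3.33]{BBM}. Item (iv)
shows that $d$-separation is unsound under the hypotheses of that theorem, even
if one adds global Lipschitz continuity and excludes algebraic loops.

The main tool is a metric version of the rectangle property of communication
protocols \cite{KN97}. Since Lebesgue's differentiation theorem can fail in path
space, we average over scales, a device familiar from fractal geometry
\cite{HS12}.

\paragraph*{Outline}
Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:markov} states
the Markov property for solution paths and the counterexample.
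Section~\ref{sec:equil} treats full and partial equilibration, and
Section~\ref{sec:discussion} discusses the results. All proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, random elements take values in Polish spaces.

\subsection{Structural dynamical causal models}

In this subsection, we recall the setting of \cite{BBM}. An SDCM $\C R$ has
finitely many endogenous processes $X_i$, $i\in\C I$, with values in $\RN^{d_i}$
and orders $n_i\ge0$. It also has finitely many independent exogenous processes
$E_j$, $j\in\C J$, with values in Euclidean spaces. Write
$\overline X_i=(X_i,X_i',\dots,X_i^{(n_i)})$. A \emph{solution} is a process
$\B X$ such that, almost surely, each $X_i$ is $C^{n_i}$ and
\[
  X_i(t)=f_i\big(\overline{\B X}(t),\B E(t)\big),\qquad i\in\C I,\ t\in T .
\]
An SCM is an SDCM with all orders zero and constant exogenous processes. Unless
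stated otherwise, $T=[t_0,t_1]$ is compact, the exogenous processes are
continuous, and paths carry the supremum norm.

We use the augmented collapsed graph $\C G=\C G^+_{[0]}(\C R)$. Its nodes are
$\C I$, $\C J$, and a node $i_{[0]}$ for the initial condition
$(X_i,\dots,X_i^{(n_i-1)})(t_0)$ of each $i$ with $n_i\ge1$. It has the edges
$i_{[0]}\to i$, and an edge $k\to i$ whenever the solution set of equation $i$
depends on process $k$ or one of its derivatives. We omit self-cycles, which do
not affect separation. We call the exogenous processes and the initial
conditions the \emph{sources}, and always assume that they are jointly
independent. For a set $A$ of nodes, $\B Z_A$ denotes the corresponding tuple of
paths and initial conditions.

\subsection{Separation and cuts}

Let $A,B,C$ be disjoint sets of nodes. A walk is \emph{open} given $C$ if its
colliders lie in $C$ and its other positions lie outside $C$. The set $C$
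\emph{$d$-separates} $A$ from $B$ if there is no open walk between them.

\begin{definition}[Cut]
A \emph{cut} for $(A,B,C)$ is a pair of disjoint sets $V_1\supseteq A$ and
$V_2\supseteq B$ such that $V_1\cup V_2$ contains $C$, is closed under taking
parents, and every edge between $V_1$ and $V_2$ has its tail in $C$.
\end{definition}

The next lemma is the pruning test for $d$-separation \cite{Dar09}, whose proof
does not need acyclicity.

\begin{lemma}\label{lem:cut}
If $C$ $d$-separates $A$ from $B$, then there is a cut for $(A,B,C)$.
\end{lemma}

\subsection{Conditional odds ratios and dimension}

In this subsection, we define two of the quantities in \eqref{eq:main}.

\begin{definition}[Conditional odds ratio]
For random elements $U,W,V$, put $P(\sA,\sB):=\Prb(U\in\sA,W\in\sB\mid V)$. We
let $\OR(U;W\mid V)$ be the least $\Theta\ge1$ such that, for all Borel sets
$\sA,\sA',\sB,\sB'$,
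\begin{equation}\label{eq:or}
  P(\sA,\sB)\,P(\sA',\sB')\le\Theta\,P(\sA,\sB')\,P(\sA',\sB)\quad\text{a.s.}
\end{equation}
If there is no such $\Theta$, we set $\OR(U;W\mid V)=\infty$.
\end{definition}

\begin{lemma}\label{lem:or}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\OR(U;W\mid V)\le\Theta$, then the conditional law of $(U,W)$ has a
density in $[1/\Theta,\Theta]$ with respect to the product of its marginals. In
particular, the conditional mutual information is at most $\log\Theta$.
Moreover, $\OR(U;W\mid V)=1$ if and only if $U\CI W\mid V$.
\item For measurable $\phi,\psi$ we have
$\OR(\phi(U,V);\psi(W,V)\mid V)\le\OR(U;W\mid V)$.
\item If $\OR(U_k;W_k\mid V_k)\le\Theta$ for all $k$ and
$\Prb\big((U_k,W_k,V_k)\ne(U,W,V)\big)\to0$, then $\OR(U;W\mid V)\le\Theta$.
\end{enumerate}
\end{lemma}

\begin{definition}[Dimension]
The \emph{upper local dimension} of a random element $V$ of a metric space is
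\[
  \delta_V(v):=\limsup_{r\downarrow0}\frac{\log\Prb(d(V,v)\le r)}{\log r}.
\]
We call $V$ \emph{finite-dimensional} if $\delta_V(V)<\infty$ a.s., and write
$\dim V$ for the essential supremum of $\delta_V(V)$.
\end{definition}

The following facts are standard.

\begin{lemma}\label{lem:dim}
Every random vector in $\RN^p$, and every locally Lipschitz image of one, has
dimension at most $p$. A countably valued random element has dimension $0$. A
countable mixture of finite-dimensional laws is finite-dimensional.
\end{lemma}

Thus initial conditions and constant exogenous processes are always
finite-dimensional, whatever their distribution. So are sinusoids with random
amplitude, frequency and phase, and sums of a random finite number of Lipschitz
pulses of fixed shape with random times and heights.

\section{Markov properties for SDCMs}\label{sec:markov}

In this section, we first define the class of models and its loop gain
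(Section~\ref{sec:explicit}). We then state the main theorem
(Section~\ref{sec:bound}) and show that it needs a hypothesis on the noise
(Section~\ref{sec:counter}).

\subsection{Explicit SDCMs and algebraic loops}\label{sec:explicit}

Split $\overline x_i$ into the \emph{state} $s_i=(x_i,\dots,x_i^{(n_i-1)})$ and
the \emph{leading derivative} $p_i=x_i^{(n_i)}$. If $n_i=0$, the state is empty
and $p_i=x_i$.

\begin{definition}[Explicit SDCM, loop gain]\label{def:explicit}
An SDCM is \emph{explicit} if each equation $x_i=f_i(\overline{\B x},\B e)$ is
equivalent to
\[
  p_i=g_i\big(s_i,\overline{\B x}_{\pa(i)},\B e_{\pa(i)}\big)
\]
for a locally Lipschitz function $g_i$. An edge $k\to i$ between endogenous
nodes is \emph{instantaneous} if $g_i$ depends on $p_k$. An \emph{algebraic
loop} is a directed cycle of instantaneous edges.

If $k\to i$ lies on an algebraic loop, let $\Gamma_{ik}$ be the Lipschitz
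constant of $g_i$ in $p_k$, taken uniformly over all arguments. Otherwise let
$\Gamma_{ik}=0$. The \emph{loop gain} $\rho$ is the spectral radius of $\Gamma$,
or $\infty$ if an entry of $\Gamma$ is infinite.
\end{definition}

We have $\rho=0$ if and only if there is no algebraic loop. This is the case for
the coupled oscillator, the market model and the bathtub model of \cite{BBM}. In
the market model every cycle passes through a zeroth-order equation.

\subsection{A bound on the dependence across a $d$-separation}\label{sec:bound}

\begin{theorem}[Quantitative Markov property]\label{thm:markov}
Let $\B X$ be a solution of an explicit SDCM with loop gain $\rho<1$. Suppose
that $C$ $d$-separates $A$ from $B$ in $\C G$, and let $(V_1,V_2)$ be any cut
for $(A,B,C)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that there is no algebraic loop, and that for at least one
$k\in\{1,2\}$ all sources in $V_k\setminus C$ are finite-dimensional. Then
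\[
  \B Z_A\CI\B Z_B\mid\B Z_C .
\]
\item Let $D_k$ be the sum of the dimensions of the sources in $V_k\setminus C$.
If $\min(D_1,D_2)<\infty$, then
\[
  \OR(\B Z_A;\B Z_B\mid\B Z_C)\le Q(\rho)^{2\min(D_1,D_2)} .
\]
In particular, \eqref{eq:main} holds if the dimensions of all sources sum to
$D<\infty$.
\end{enumerate}
\end{theorem}

The sources in $C$, and those on the other side of the cut, may be arbitrary.

\begin{example}[Bathtub with fast pressure and outflow]
In the bathtub model \cite{IS94,BBM}, equilibrate the pressure $X_P$ and the
outflow $X_{Q_o}$, and keep the dynamics of the depth $X_D$:
\[
  X_D'=\alpha_0(X_{Q_i}-X_{Q_o}),\qquad X_P=\alpha_4X_D,\qquad
  X_{Q_o}=\alpha_1X_KX_P .
\]
Let the inflow $X_{Q_i}$, the drain size $X_K$, the three coefficients and the
initial depth be independent random constants. The set $\{D,Q_o\}$ does not
$\sigma$-separate $Q_i$ from $K$, but it does $d$-separate them. The edge
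$D\to P$ is not instantaneous, so there is no algebraic loop. Hence inflow and
drain size are independent given the trajectories of depth and outflow.
\end{example}

To prove the theorem, we regard the two sides of the cut as two parties with
independent inputs $U$ and $W$. The first party answers a path $z$ with a path
$F(z,U)$, and the second party answers in turn. Suppose that two values $u,u'$
give the same answer to $z$. Then every $w$ that produces a solution near $z$
together with $u$ also does so together with $u'$. The following lemma turns
this observation into a bound on conditional probabilities.

\begin{lemma}[Metric rectangle lemma]\label{lem:key}
Let $U,W$ be independent, and let $\nu$ be the law of $W$. Let $\zeta,F$ be
measurable, let $Z=\zeta(U,W)$ take values in a complete separable metric space,
and let $Y=F(Z,U)$. Put
\[
  \sN_r(u,z):=\{w:d(z,\zeta(u,w))\le r\},\qquad
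  \delta(u,z):=\limsup_{r\downarrow0}\frac{\log\nu(\sN_r(u,z))}{\log r}.
\]
Assume that $\delta(U,Z)<\infty$ a.s., and that for some $q>1$,
\begin{equation}\label{eq:rect}
  F(z,u)=F(z,u')\quad\Longrightarrow\quad
  \sN_r(u,z)\subseteq\sN_{qr}(u',z)\ \text{ for all }r>0 .
\end{equation}
Let $\pi(\sB\mid u,z)$ be a version of $\Prb(W\in\sB\mid U=u,Z=z)$, and let $U'$
be a conditionally independent copy of $U$ given $(Y,Z)$. Then for all Borel
sets $\sB,\sB'$, almost surely,
\begin{equation}\label{eq:cross}
  \pi(\sB\mid U,Z)\,\pi(\sB'\mid U',Z)\le
  q^{\delta(U,Z)+\delta(U',Z)}\,\pi(\sB'\mid U,Z)\,\pi(\sB\mid U',Z).
\end{equation}
\end{lemma}

No graphical criterion yields more independences between endogenous processes
than Theorem~\ref{thm:markov}(a). This follows by adapting the usual argument
for Bayesian networks \cite{GVP90}.

\begin{proposition}[Completeness]\label{prop:complete}
Let a directed graph with endogenous nodes and parentless exogenous nodes be
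given. Let $A,B,C$ be disjoint sets of endogenous nodes such that $C$ does not
$d$-separate $A$ from $B$. Then some explicit first-order SDCM with finitely
valued sources has this graph, apart from the initial condition nodes, and a
solution for which $\B X_A\CI\B X_B\mid\B X_C$ fails.
\end{proposition}

\subsection{Infinite-dimensional noise}\label{sec:counter}

For $\rho=0$ the bound \eqref{eq:main} does not depend on $D$. One might
therefore expect Theorem~\ref{thm:markov}(a) to extend to arbitrary noise by
approximation. It does not.

\begin{theorem}[Failure without algebraic loops]\label{thm:counter}
There is an explicit SDCM on $[0,1]$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Its endogenous nodes form one cycle $S\to M_0\to\dots\to M_{399}\to S$.
The process $S$ has order one and $S(0)=0$. The processes $M_j$ have order zero.
There is no algebraic loop.
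\item The functions $g_i$ are bounded and globally Lipschitz. There are two
exogenous processes, both with Lipschitz paths. The children of $E_1$ are the
$M_j$ with $j$ odd, and the children of $E_2$ are the other endogenous nodes.
\item The nodes $\B M=(M_0,\dots,M_{399})$ $d$-separate $E_1$ from $S$, but
$E_1\CI S\mid\B M$ fails.
\end{enumerate}
More precisely, $E_1$ determines a fair bit $x$, and there is a process
$\widehat{\B M}$ independent of $x$ such that, with probability at least $0.98$,
$\B M=\widehat{\B M}$ and $S(1)=(2^{-240}x,0)$.
\end{theorem}

Substituting the zeroth-order equations leaves a globally Lipschitz differential
equation for $S$. This model therefore satisfies the hypotheses of
\cite[Lemma~3.25 and Theorem~3.33]{BBM}. We have not tried to optimize the
constants.

In the example, one side passes a bit to the other, and an observer of everything
they exchange learns almost nothing about it. Parties with independent inputs
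cannot do this in finitely many rounds \cite{Mau93}. Here the chain of
zeroth-order equations repeats the two equations of a weak algebraic loop. If the
chain starts at the solution of that loop, it reveals only that solution.
Supplying the starting point requires further hidden bits, but at a much smaller
amplitude, because the chain is strongly contracting. These bits are sent in the
same way, and the resulting infinite regress fits into finite time.

\section{Equilibration of SDCMs}\label{sec:equil}

In this section, we apply the bound to equilibrium states
(Section~\ref{sec:full}) and to models in which only some components are
equilibrated (Section~\ref{sec:partial}).

\subsection{Equilibrium states under intervention}\label{sec:full}

Let $T=[t_0,\infty)$. Following \cite{BBM}, an SDCM is \emph{steady} if $\B f$
is continuous and $\B E(t)$ converges a.s.\ to some $\B E^*$. Here $\B E$ need
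not be continuous. The \emph{equilibration} $\C M_{\C R}$ is the SCM obtained by
setting all derivatives to zero and replacing $\B E$ by $\B E^*$. A \emph{steady
intervention} $\Do(I,\B K_I)$ replaces the equations of $I\subseteq\C I$ by
$X_i=K_i$. The $K_i$ are new independent exogenous processes with a.s.\ limits
$K_i^*$, and $I$ may be empty. A solution \emph{equilibrates} if
$\overline{\B X}(t)$ converges a.s.

Theorems~4.11 and~4.18 of \cite{BBM} state that the limit $\B X^*$ of an
equilibrating solution of $\C R_{\Do(I,\B K_I)}$ solves the SCM
\begin{equation}\label{eq:commute}
  \C M_{\C R_{\Do(I,\B K_I)}}=(\C M_{\C R})_{\Do(I,\B K_I^*)} .
\end{equation}
Equilibration turns every feedback loop that survives it into an algebraic loop.
The next theorem bounds the dependence that this creates.

\begin{theorem}[Markov property at equilibrium]\label{thm:equilibrium}
Let $\C R$ be a steady SDCM and $\Do(I,\B K_I)$ a steady intervention. Suppose
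that the SCM \eqref{eq:commute} is explicit with loop gain $\rho_I<1$. Let
$A,B,C\subseteq\C I$ be disjoint, and suppose that $C$ $d$-separates $A$ from
$B$ in the graph of $\C R_{\Do(I,\B K_I)}$. Then the limit of every
equilibrating solution of $\C R_{\Do(I,\B K_I)}$ satisfies
\[
  \OR(\B X_A^*;\B X_B^*\mid\B X_C^*)\le Q(\rho_I)^{d_C},
  \qquad d_C:=\sum_{i\in C}d_i .
\]
If $\C M_{\C R}$ is explicit with loop gain $\rho<1$, then the hypothesis on
\eqref{eq:commute} holds for every steady intervention, with $\rho_I\le\rho$.
\end{theorem}

The exponent does not depend on the noise or on the number of unobserved
variables. By Lemma~\ref{lem:or}(a), the conditional mutual information is at
most $2d_C\operatorname{artanh}(\rho_I^2)$. A variant of the example of Spirtes
\cite{Spi95} attains the bound on the odds ratio. From here on, $[\,\cdot\,]$
denotes clipping each real coordinate to $[-1,1]$.

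\begin{proposition}[The bounds are attained]\label{prop:sharp}
Let $\rho\in[0,1)$ and $m\ge1$. Let $E_1,E_2$ be uniform signs and $E_3,E_4$
standard Gaussian vectors in $\RN^m$, all independent and constant in time.
Every solution of
\[
  X_1=E_1,\quad X_2=E_2,\quad
  X_3=E_3+\rho[X_1]X_4-X_3',\quad X_4=E_4+\rho[X_2]X_3-X_4'
\]
equilibrates, the equilibration has loop gain $\rho$, and
\[
  \OR(X_1^*;X_2^*\mid X_3^*,X_4^*)=Q(\rho)^{2m}.
\]
This is equality in Theorem~\ref{thm:equilibrium}, and also in
Theorem~\ref{thm:markov}(b) applied to the equilibration.
\end{proposition}

\subsection{Partial equilibration}\label{sec:partial}

Let $T$ be compact again. Consider an SDCM of the form
\begin{equation}\label{eq:relax}
  X_i=h_i(\B X_{\pa(i)},\B E_{\pa(i)})-\sum_{m=1}^{n_i}a_{im}X_i^{(m)},
\end{equation}
with $n_i\ge1$, real coefficients, $a_{in_i}\ne0$, and $h_i$ locally Lipschitz.
The coupled oscillator of \cite{BBM} has this form. To \emph{equilibrate a set}
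$O\subseteq\C I$, we delete the derivative terms from the equations of $O$ and
give these nodes order zero. We also give intervened nodes order zero. The two
operations commute, since they act on each equation separately.

\begin{corollary}\label{cor:partial}
In \eqref{eq:relax}, equilibrate $O$ and intervene on $I$, and suppose that the
sources of the resulting model are finite-dimensional. If no directed cycle lies
entirely in $O\setminus I$, then every solution of the resulting model satisfies
the $d$-separation Markov property with respect to its graph.
\end{corollary}

The model of Proposition~\ref{prop:sharp}, with independent initial conditions,
illustrates the transition. By Theorem~\ref{thm:markov}(a), $X_1$ and $X_2$ are
independent given the paths of $X_3$ and $X_4$. This remains true after
equilibrating either one of $X_3$ and $X_4$. After equilibrating both, the odds
ratio is $Q(\rho)^{2m}$.

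\section{Discussion}\label{sec:discussion}

For explicit SDCMs with finite-dimensional noise, only algebraic loops can
produce dependence across a $d$-separation. When these loops have gain below
one, the dependence is controlled by their gain and a dimension, with a sharp
constant. Equilibration commutes with intervention, but it can create algebraic
loops, and Theorem~\ref{thm:equilibrium} quantifies the resulting loss of
conditional independence.

Theorem~\ref{thm:counter} limits what can be expected of a general theory.
Unique solvability, Lipschitz continuity and the absence of algebraic loops do
not together justify $d$-separation. We do not know the shortest chain of
zeroth-order equations for which such an example exists, or whether one exists
with smooth mechanisms. Our bounds also say nothing about loop gains $\rho\ge1$,
or about equilibrium equations with self-cycles.

\appendix
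\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Restrict the graph to the ancestors of $A\cup B\cup C$, these sets included, and
delete all edges with tail in $C$. Let $V_1$ be the union of the connected
components that meet $A$, and let $V_2$ consist of the remaining ancestors. It
suffices to show that $V_1\cap B=\emptyset$.

Otherwise there is a walk from $A$ to $B$ whose non-colliders lie outside $C$ and
whose colliders are ancestors of $A\cup B\cup C$. Take a collider $v\notin C$ and
a shortest directed path from $v$ to $A\cup B\cup C$. If the path ends in $C$,
insert it and its reverse into the walk at $v$. If it ends in $A$ or in $B$, use
it to replace the part of the walk between $v$ and the endpoint in that set.
Each step reduces the number of colliders outside $C$ and creates no
non-collider in $C$. We arrive at an open walk, a contradiction.
\end{proof}

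\begin{proof}[Proof of Lemma~\ref{lem:or}]
Take a regular conditional law of $(U,W)$ given $V$. Outside one null set,
\eqref{eq:or} holds for all sets in countable generating algebras. By the
monotone class theorem, applied to one set at a time, it then holds for all Borel
sets. This gives (b). Taking two of the four sets to be whole spaces shows that
on rectangles the joint law lies between $1/\Theta$ and $\Theta$ times the
product of its marginals. These inequalities extend to all Borel sets. Together
with the fact that product laws satisfy \eqref{eq:or} with $\Theta=1$, this gives
(a).

For (c), let $\epsilon_k$ be the probability of disagreement. Fix an event
$H=\{U\in\sA,W\in\sB\}$, and write $\Prb(H\mid V)=\phi(V)$ and
$\Prb(H\mid V_k)=\phi_k(V_k)$ with $\phi,\phi_k$ taking values in $[0,1]$. By
orthogonality in $L^2$,
\begin{align*}
  \|\phi_k(V_k)-\phi(V_k)\|^2
  &=\|1_H-\phi(V_k)\|^2-\|1_H-\phi_k(V_k)\|^2\\
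  &\le\|1_H-\phi(V)\|^2-\|1_H-\phi_k(V)\|^2+2\epsilon_k\le2\epsilon_k .
\end{align*}
Hence $\Prb(U_k\in\sA,W_k\in\sB\mid V_k)\to\Prb(H\mid V)$ in $L^1$, and
\eqref{eq:or} passes to the limit. (For $\Theta=1$, see also \cite{Lau24}.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
A bounded subset of $\RN^p$ meets $O(2^{np})$ dyadic cubes of side $2^{-n}$.
Those of mass below $2^{-n(p+\epsilon)}$ have total mass $O(2^{-n\epsilon})$. By
the Borel--Cantelli lemma, almost every point lies in only finitely many of
them, so its upper local dimension is at most $p+\epsilon$. A locally Lipschitz
map sends a small ball of radius $r$ into a ball of radius $O(r)$, so it cannot
increase the local dimension. At an atom the local dimension is $0$. A mixture
gives each ball at least a fixed multiple of its mass under any one component.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $n\in\ZN$ put
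\[
  r_n=q^{-n},\qquad m_n(u,z)=\nu(\sN_{r_n}(u,z)),\qquad
  \pi_n(\sB\mid u,z)=\frac{\nu(\sB\cap\sN_{r_n}(u,z))}{m_n(u,z)} .
\]
We omit the argument $(U,Z)$. By assumption, almost surely all $m_n$ are positive
and
\begin{equation}\label{eq:mass}
  \liminf_{N\to\infty}m_N^{1/N}\ge q^{-\delta}.
\end{equation}

\emph{Step 1: differentiation on average over scales.} We claim that
\begin{equation}\label{eq:diff}
  \frac1{N+1}\sum_{n=0}^N\Ex\,|\pi_n(\sB)-\pi(\sB)|\longrightarrow0 .
\end{equation}
Let $\lambda_u$ be the law of $\zeta(u,W)$. For a bounded measurable function
$h$, let $\C A_nh(u,z)$ be the $\lambda_u$-average of $h(u,\cdot)$ over the
closed ball of radius $r_n$ about $z$. This ball has mass $m_n(u,z)$. By
independence, for almost every $u$ the function $\pi(\sB\mid u,\cdot)$ is a
version of the $\nu$-probability of $\sB$ given $\zeta(u,\cdot)$. Hence
$\pi_n(\sB)=\C A_n\pi(\sB)$ a.s.

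Fix an integer $j$ with $q^j\ge2$. For $K>1$ let
$G_n=\{(u,z):m_{n-j}(u,z)\le Km_n(u,z)\}$. If $(u,z)\in G_n$ and
$d(z,z')\le r_n$, then
\[
  m_n(u,z')\le m_{n-j}(u,z)\le Km_n(u,z).
\]
By Fubini's theorem,
\begin{equation}\label{eq:weak}
  \Ex\big[1_{G_n}\C A_n|h|\big]
  \le K\,\Ex\iint\frac{1\{d(z,z')\le r_n\}\,|h(U,z')|}{m_n(U,z')}
  \,\lambda_U(dz)\,\lambda_U(dz')=K\,\Ex|h| .
\end{equation}
For $N\ge j$, the number of $n\in\{0,\dots,N\}$ with $(U,Z)\notin G_n$ is at most
\[
  \frac1{\log K}\sum_{n=0}^N\log\frac{m_{n-j}}{m_n}\le\frac{j\log(1/m_N)}{\log K}.
\]
By \eqref{eq:mass} and the reverse Fatou lemma,
\begin{equation}\label{eq:bad}
  \limsup_{N\to\infty}\frac1{N+1}\sum_{n=0}^N\Prb\big((U,Z)\notin G_n\big)
  \le\epsilon_K:=\Ex\min\Big(1,\frac{j\delta\log q}{\log K}\Big),
\end{equation}
and $\epsilon_K\to0$ as $K\to\infty$.

Let $h$ be continuous with values in $[0,1]$. Then $\Ex|\C A_nh-h|\to0$ by
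bounded convergence. Also
\[
  |\pi_n(\sB)-\pi(\sB)|\le\C A_n|\pi(\sB)-h|+|\C A_nh-h|+|h-\pi(\sB)| .
\]
By \eqref{eq:weak} and \eqref{eq:bad}, the upper limit in \eqref{eq:diff} is at
most $(K+1)\Ex|\pi(\sB)-h|+\epsilon_K$. Such functions $h$ approximate
$\pi(\sB)$ in $L^1$. Letting first $h\to\pi(\sB)$ and then $K\to\infty$ proves
\eqref{eq:diff}.

\emph{Step 2: comparison of the two copies.} A prime on $\pi$, $m$ or $\delta$
indicates evaluation at $(U',Z)$. Since $(U',Y,Z)$ and $(U,Y,Z)$ have the same
law, \eqref{eq:mass} and \eqref{eq:diff} also hold with primes, and
$F(Z,U')=Y=F(Z,U)$ a.s. Using \eqref{eq:rect} in both directions gives
\[
  \pi_n(\sB)\,m_n\le\pi'_{n-1}(\sB)\,m'_{n-1},\qquad
  \pi'_n(\sB')\,m'_n\le\pi_{n-1}(\sB')\,m_{n-1}.
\]
With $\theta_n=m_nm_n'/(m_{n-1}m'_{n-1})\in(0,1]$, it follows that
\[
  \theta_n\,\pi_n(\sB)\,\pi_n'(\sB')\le\pi_{n-1}(\sB')\,\pi'_{n-1}(\sB).
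\]
Average over $n=1,\dots,N$ and apply \eqref{eq:diff} to the four conditional
probabilities. This gives
\[
  \pi(\sB)\,\pi'(\sB')\,\frac1N\sum_{n=1}^N\theta_n
  \le\pi(\sB')\,\pi'(\sB)+e_N,
\]
where $e_N\to0$ in $L^1$, and thus a.s.\ along a subsequence. By the inequality
of arithmetic and geometric means,
$N^{-1}\sum_{n=1}^N\theta_n\ge(m_Nm_N')^{1/N}$. By \eqref{eq:mass}, the lower
limit of this quantity is at least $q^{-\delta-\delta'}$. This proves
\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\emph{Step 1: truncation.} For $R>0$, compose each argument $s_k,p_k,e_j$ of each
$g_i$ with the projection onto the Euclidean ball of radius $R$. The new
functions are Lipschitz in each argument with some constant $L$. They have no new
dependencies, and the constants $\Gamma_{ik}$ remain valid on the edges of
algebraic loops. Step~2 shows that the truncated system has a unique solution for
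each value of the sources. This solution equals $\B X$ whenever
$\overline{\B X}$ and $\B E$ stay within the balls, an event whose probability
tends to $1$ as $R\to\infty$. By Lemma~\ref{lem:or}(c), it suffices to prove the
asserted bounds for the truncated system.

\emph{Step 2: a contraction on path space.} Regard the $s_i$ and $p_i$ as
separate continuous paths. The solutions are exactly the fixed points of the map
$\Phi$ given by
\[
  s_i\mapsto s_{i,[0]}+\int_{t_0}^{\,\cdot}\mathrm{sh}(s_i,p_i)\,dt,\qquad
  p_i\mapsto g_i\big(s_i,(s_k,p_k)_{k\in\pa(i)},\B e_{\pa(i)}\big).
\]
Here $s_{i,[0]}$ is the initial condition, and $\mathrm{sh}$ deletes the first of
the $n_i+1$ entries of $(s_i,p_i)$. Give each path the Bielecki norm
$\|x\|_\lambda=\sup_te^{-\lambda(t-t_0)}|x(t)|$, in which integration has norm at
most $1/\lambda$. The blockwise Lipschitz constants of $\Phi$ are bounded by the
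entries of
\[
  H_\lambda=\begin{pmatrix}\lambda^{-1}\mathbb I&\lambda^{-1}\mathbb I\\
  L\B 1\B 1^{\top}&\widetilde\Gamma\end{pmatrix}.
\]
The matrix $\widetilde\Gamma$ is $\Gamma$ with an entry $L$ added for each
instantaneous edge that lies on no algebraic loop. Order the strongly connected
components of the graph of instantaneous edges topologically. Then
$\widetilde\Gamma$ is block triangular and has the same diagonal blocks as
$\Gamma$. Hence the spectral radius of $H_\lambda$ tends to $\rho$ as
$\lambda\to\infty$.

Fix $\gamma\in(\rho,1)$ and choose $\lambda$ so that this spectral radius is
below $\gamma$. The positive vector
$\B v=\sum_{n\ge0}\gamma^{-n}H_\lambda^n\B 1$ satisfies
$H_\lambda\B v\le\gamma\B v$. Therefore $\Phi$ is $\gamma$-Lipschitz in the norm
$\|\B x\|=\max_b\|x_b\|_\lambda/v_b$, where $b$ runs over the blocks $s_i,p_i$.
This norm is equivalent to the supremum norm. So $\Phi$ has a unique fixed point.
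Since $\Phi$ is Lipschitz in the sources, the fixed point is Lipschitz in them
too.

\emph{Step 3: the two sides.} By symmetry, assume that $k=2$ in (a), and that
$D_2\le D_1$ in (b). Move all sources in $C$ to $V_1$, which leaves us with a
cut. Let $U$ and $W$ collect the sources in $V_1$ and $V_2$. Let $Z$ collect the
paths $(s_i,p_i)$ of $C\cap V_2$. Let $Y$ collect the paths and sources of
$C\cap V_1$. Then $(Y,Z)$ generates the same $\sigma$-algebra as $\B Z_C$. As
$V_1\cup V_2$ is closed under taking parents, $Z=\zeta(U,W)$ for a Lipschitz map
$\zeta$.

All parents of nodes in $V_1$ lie in $V_1\cup(C\cap V_2)$. Given $u$ and any
tuple $z$ of continuous paths, the part of $\Phi$ belonging to $V_1$ is thus a
contraction with a unique fixed point. If $z$ changes by $\Delta z$, the change
$\Delta\B x$ of the fixed point satisfies
$\|\Delta\B x\|\le\gamma\max(\|\Delta\B x\|,\|\Delta z\|)$, so that
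$\|\Delta\B x\|\le\gamma\|\Delta z\|$. Let $F(z,u)$ consist of the $C$-components
of this fixed point together with the sources in $C$. Define $G(y,w)$ in the
same way as the $C$-components of the fixed point for $V_2$.

By uniqueness, $Y=F(Z,U)$, the tuple $\B Z_A$ is a measurable function of
$(U,Z)$, and $\B Z_B$ is a measurable function of $(W,Y)$. For fixed $(u,w)$, the
map $z\mapsto G(F(z,u),w)$ is $\gamma^2$-Lipschitz and has the fixed point
$\zeta(u,w)$. Hence, for all $z,u,w$,
\[
  (1-\gamma^2)\,\|z-\zeta(u,w)\|\le\|z-G(F(z,u),w)\|
  \le(1+\gamma^2)\,\|z-\zeta(u,w)\| .
\]
The middle term depends on $u$ only through $F(z,u)$. Thus \eqref{eq:rect} holds
with $q=Q(\gamma)$.

\emph{Step 4: conclusion.} Since $\zeta$ is Lipschitz, $\sN_r(U,Z)$ contains a
product of balls about the components $W_j$ of $W$, with radius proportional to
$r$. These components are independent, so
\[
  \delta(U,Z)\le\sum_j\delta_{W_j}(W_j)\quad\text{a.s.}
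\]
The right side is finite in case (a) and at most $D_2$ in case (b). So
Lemma~\ref{lem:key} applies. The function $\delta$ is the same for equivalent
norms, and therefore does not depend on $\gamma$. Letting $\gamma\downarrow\rho$
along a sequence, we obtain \eqref{eq:cross} with its factor replaced by
$\Theta=1$ in case (a), and by $\Theta=Q(\rho)^{2D_2}$ in case (b).

Since $Y$ is a function of $(U,Z)$,
\[
  \Ex\big[1_{\sA}(U)\,\pi(\sB\mid U,Z)\mid Y,Z\big]
  =\Prb(U\in\sA,W\in\sB\mid Y,Z).
\]
Multiply \eqref{eq:cross} by $1_{\sA}(U)1_{\sA'}(U')$ and take conditional
expectations given $(Y,Z)$. As $U$ and $U'$ are conditionally independent and
identically distributed, this yields $\OR(U;W\mid Y,Z)\le\Theta$. Parts (b) and
(a) of Lemma~\ref{lem:or} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Take an open walk $v_0,\dots,v_m$ from $A$ to $B$. For each position $r$, give
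the node $v_r$ a new coordinate $Y_r$. If no edge of the walk points into
position $r$, let $Y_r$ be an independent uniform sign, constant in time.
Otherwise let $Y_r(t_0)=0$, and let $Y_r'$ be the product of the one or two
coordinates from which an edge of the walk points into $r$.

For $t>t_0$, up to positive deterministic factors, each non-collider equals one
sign and each collider equals the product of two consecutive signs. So $\B X_C$
reveals exactly these products. Given them, the first sign is uniform and
determines the last. Since $\B X_A$ reveals the first sign and $\B X_B$ the last,
conditional independence fails.

To realize the remaining edges, give every node a constant coordinate with value
$0$. Give every endogenous node one more coordinate, started at $0$, whose
derivative is the sum of the constant coordinates of its parents. All these
coordinates vanish along the solution.
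\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The process $S=(S_1,S_2)$ takes values in $\RN^2$, and each $M_j$ in
$\mathbb C\cong\RN^2$.

\emph{Step 1: samples.} Let $0<c\le2^{-6}$ and $x\in\{0,1\}$. A \emph{sample} for
$(c,x)$ consists of independent variables $\xi,\eta$, uniform on $[0,1)$, and an
independent uniform sign $w$. Let $(y,z)$ be the unique real solution of
\begin{equation}\label{eq:sample}
  y=2\pi\xi+cx\sin z,\qquad z=2\pi\eta+cw\sin y .
\end{equation}
Put
\[
  Y=e^{\ii y},\qquad Z=e^{\ii z},\qquad
  \chi=-w\operatorname{sgn}(\cos y\cos z),\qquad
  v=\frac{2x+\xi}4=\sum_{l\ge1}v_l2^{-l},
\]
where the $v_l$ are the binary digits of $v$. The map
$(y,z)\mapsto(y-cx\sin z,\,z-cw\sin y)$ is a diffeomorphism of the torus. Given
$w$, the pair $(Y,Z)$ therefore has density $1-c^2xw\cos y\cos z$ with respect to
the uniform law. Averaging over $w$, we find that
\begin{equation}\label{eq:secret}
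  (Y,Z)\text{ is uniform for both values of }x,\qquad \Ex\chi=4c^2x/\pi^2 .
\end{equation}

For $\eta,w\in[-1,1]$, define a $1$-periodic function $\Psi_c(\,\cdot\,;\eta,w)$
as follows. At $(2x+\xi)/4$, with $x\in\{0,1\}$ and $\xi\in[0,1]$, it equals the
value $e^{\ii z}$ given by \eqref{eq:sample}. On $[1/4,1/2]$ and on $[3/4,1]$ it
is affine. Then $|\Psi_c|\le1$. As \eqref{eq:sample} is a contraction with
constant at most $2^{-6}$, the function $\Psi_c$ is Lipschitz in all three
arguments, uniformly in $c$.

\emph{Step 2: the schedule.} A \emph{call} consists of a time interval of length
$c$, a unit $b$, a sign $\epsilon$ and a bit $x$. Only the bit is random. We
require that $b$ and $c$ are integer powers of $2$ with $c\le2^{-6}$ and
$b\le c^{40}$. The purpose of the call is to add $\epsilon bx$ to $S_1$. Set
\[
  n=c^{-6},\quad \tau=c^8,\quad \beta=bc^{-8},\quad a=bc^{367},\quad
  a_j=ac^{-j},\quad h=a_{399}=bc^{-32}\le\tau .
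\]
Each call draws $n$ fresh samples for $(c,x)$. Its interval begins with $6n+1$
consecutive \emph{cells} of length $\tau$, which fit because $7c^2\le c$. A
\emph{run} of a sample consists of three consecutive cells, for \emph{loading},
\emph{exchange} and \emph{unloading}. The call first performs one positive run of
each sample. It then has one \emph{decision} cell. Finally it performs one
negative run of each of the same samples. The unloading cells and negative runs
erase intermediate results, as in Bennett's reversible computation \cite{Ben73}.

Each loading cell contains calls $l=1,2,\dots$, placed from left to right, with
sign $+1$, the bit $v_l$ of the sample, and
\[
  b_l=a2^{-l},\qquad c_l=c^9\,2^{-\lceil l/64\rceil}.
\]
The unloading cell of the same run contains calls with the same $b_l,c_l,v_l$ and
sign $-1$, placed from right to left. These calls fit, since
$\sum_lc_l=64c^9\le\tau$. They meet our requirements, since
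\begin{equation}\label{eq:scales}
  b_lc_l^{-40}=bc^7\,2^{40\lceil l/64\rceil-l}\le bc^72^{40}\le b\le1 .
\end{equation}
We start from a root call on $[0,2^{-6}]$ with $b=2^{-240}$, $\epsilon=1$ and a
fair bit, and continue recursively. This gives a countable tree of calls.

Call the exchange and decision cells \emph{active}. They are deterministic and
have disjoint interiors. On each active cell, let $\kappa(t)$ be the tent
function that vanishes at the endpoints and equals $2$ at the midpoint. Thus
$\int\kappa=\tau$ and $|\kappa'|=4/\tau$.

\emph{Step 3: the model.} On an exchange cell, with the parameters of its call
and sample, put
\[
  E_1(t)=(t,h\kappa x,h\kappa\xi),\qquad E_2(t)=(t,h\kappa\eta,h\kappa w).
\]
Elsewhere put $E_1(t)=E_2(t)=(t,0,0)$. These paths are Lipschitz because
$h\le\tau$. The process $E_1$ is a function of the root bit and the variables
$\xi$, and it determines the root bit. The process $E_2$ is a function of the
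variables $\eta$ and $w$. So $E_1$ and $E_2$ are independent.

Each mechanism reads $t$ from the first coordinate of its exogenous parent. In
the interior of an exchange cell, it recovers $(x,\xi)$ or $(\eta,w)$ by dividing
the other two coordinates by $h\kappa$ and clipping. With
$\mu_j:=[M_j/(a_j\kappa)]$, the equations there are
\begin{align*}
  M_0&=a\kappa\,\Psi_c(S_1/a;\eta,w),\\
  M_j&=a_j\kappa\exp\big(\ii(2\pi\xi+cx\im\mu_{j-1})\big)&&(j\text{ odd}),\\
  M_j&=a_j\kappa\exp\big(\ii(2\pi\eta+cw\im\mu_{j-1})\big)&&(j\ge2\text{ even}),\\
  S_2'&=\mp\frac{\beta\kappa}{\tau}\,w\,
  \big[c^{-16}(\re\mu_{399})\cos(2\pi\eta+cw\im\mu_{399})\big],
\end{align*}
with the upper sign in positive runs. On a decision cell,
\[
  S_1'=\epsilon\,\frac{b\kappa}{\tau}\,\Lambda(S_2/\beta).
\]
Here $\Lambda:\RN\to[0,1]$ is $1$-Lipschitz, has period $c^{-7}>2n$, and equals
$1\{m>nc^2/5\}$ at the integers $m$ with $|m|\le n$. Every right-hand side that
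we have not specified is zero.

We check that these functions are Lipschitz on each active cell, with an
absolute constant. The derivative of the mechanism for $M_0$ in $S_1$ is $O(1)$.
That of $M_j$ in $M_{j-1}$ is at most $a_jc/a_{j-1}=1$. That of $S_2'$ in
$M_{399}$ is $O(\beta c^{-16}/(\tau h))=O(1)$. That of $S_1'$ in $S_2$ is at most
$2b/(\tau\beta)=2$. Moreover, each right-hand side is $\kappa$ times a function
whose size, and whose Lipschitz constant in the clipped variables, are $O(h)$.
Its derivatives in the last two exogenous coordinates are therefore $O(1)$. A
clipped quotient $[u/\kappa]$ has $t$-derivative at most $|\kappa'|/\kappa$ in
absolute value, so the derivative of the right-hand side in $t$ is
$O(h/\tau)=O(1)$.

The functions tend to zero at the ends of each active cell, and the cells have
disjoint interiors. Hence the assembled mechanisms are bounded and globally
Lipschitz. By substitution, the model has a unique solution with $S(0)=0$. This
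gives (a) and (b). Every walk from $E_1$ to $S$ uses an edge whose tail is some
$M_j$, which gives the $d$-separation in (c).

\emph{Step 4: a good event.} A call is \emph{good} if each of its samples has
$|\cos y\cos z|\ge c^{16}$, and the sum of $\chi$ over its samples satisfies
\[
  \Big|\sum\chi-4nc^2x/\pi^2\Big|<nc^2/5 .
\]
In that case $\Lambda(\sum\chi)=x$, because $4/\pi^2>2/5$. By \eqref{eq:secret},
the first condition fails with probability at most $2nc^8=2c^2$. By Chebyshev's
inequality given $x$, the second fails with probability at most
$25/(nc^4)=25c^2$.

The calls of generation $g\ge0$ have total length at most $2^{-6}$, and each has
length at most $2^{-6-g}$. So the sum of $c^2$ over all calls is at most
$2^{-11}$. The event $\Omega_0$ that all calls are good thus has probability at
least $1-27\cdot2^{-11}>0.98$.

\emph{Step 5: the solution on $\Omega_0$.} We write down a candidate and verify
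it. On an exchange cell, let $\widehat M_j=a_j\kappa Z$ for even $j$ and
$\widehat M_j=a_j\kappa Y$ for odd $j$. There, also let
$r=(0,\pm\beta\kappa\chi/\tau)$ according to the sign of the run. On a decision
cell let $r=(\epsilon b\kappa x/\tau,0)$. In all other cases let these functions
be zero. They are bounded and continuous. Put $\widehat S(t)=\int_0^tr$.

The integral of $r$ over a call is the absolutely convergent sum of its integrals
over the active cells inside the call. The two exchange cells of each sample
cancel. The decision cells of matching loading and unloading calls cancel as
well. Only the call's own decision cell remains, so
\begin{equation}\label{eq:net}
  \text{the increment of }\widehat S\text{ over a call is }(\epsilon bx,0).
\end{equation}
In particular, a loading cell adds $av$ to $\widehat S_1$, and the matching
unloading cell subtracts it.

We claim that at the start of every call,
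\begin{equation}\label{eq:grid}
  \widehat S_1\in b\ZN,\qquad\widehat S_2\in bc^{-15}\ZN .
\end{equation}
This holds for the root. Suppose that it holds for some call. By \eqref{eq:net},
at the start of each of its runs we have $\widehat S_1\in b\ZN\subseteq a\ZN$. At
the start of the $l$-th loading or unloading call of the run, $\widehat S_1$ has
since changed by $a\sum_{k<l}v_k2^{-k}$ or by $a\sum_{k\le l}v_k2^{-k}$,
respectively. So it lies in $b_l\ZN$. At these times $\widehat S_2\in\beta\ZN$.
By \eqref{eq:scales} we have $b_lc_l^{-15}\le b\le\beta$, and all these numbers
are powers of $2$. Hence $\beta\ZN\subseteq b_lc_l^{-15}\ZN$, and \eqref{eq:grid}
follows by induction on the generation.

Throughout an exchange cell we therefore have $\widehat S_1/a\equiv v\pmod 1$.
So the mechanism for $M_0$ returns $a\kappa Z$. By \eqref{eq:sample}, the
mechanism for each further $M_j$ returns $\widehat M_j$. On $\Omega_0$ the
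clipped expression in the mechanism for $S_2'$ equals
$\operatorname{sgn}(\cos y\cos z)$, so the mechanism for $S'$ returns $r$.
Throughout a decision cell we have
$\widehat S_2/\beta\equiv\sum\chi\pmod{c^{-7}}$, so on $\Omega_0$ the mechanism
for $S'$ again returns $r$. Outside the interiors of the active cells, both sides
of every equation vanish. By uniqueness,
$(S,\B M)=(\widehat S,\widehat{\B M})$ on $\Omega_0$. In particular,
$S(1)=(2^{-240}x,0)$ on $\Omega_0$, where $x$ now denotes the root bit.

\emph{Step 6: failure of conditional independence.} Condition on $x$ and on all
samples of generations before $g$. This fixes the bits of generation $g$. By
\eqref{eq:secret}, the pairs $(Y,Z)$ of generation $g$ are then independent and
uniform. By induction, the family of all pairs $(Y,Z)$ is independent of $x$. So
is $\widehat{\B M}$, which is a function of this family. Consequently, no
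function of $\B M$ equals $x$ with probability above $0.5+0.02$.

Let $\tilde x=1\{S_1(1)\ne0\}$, so that $\Prb(\tilde x=x)\ge0.98$. If
$E_1\CI S\mid\B M$ held, we would have
\[
  \Prb(\tilde x=x)
  =\Ex\sum_{k=0}^1\Prb(x=k\mid\B M)\,\Prb(\tilde x=k\mid\B M)
  \le\Ex\max_k\Prb(x=k\mid\B M)\le0.52 .
\]
This contradiction proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equilibrium}]
The limit $\B X^*$ solves the SCM \eqref{eq:commute}, whose exogenous variables
are independent. If the solution set of an equation does not depend on a process
or its derivatives, this remains true after setting derivatives to zero. So the
graph of the SCM is a subgraph of that of $\C R_{\Do(I,\B K_I)}$, and $C$
$d$-separates $A$ from $B$ in it.

Take a cut, and name its sides so that $d:=\sum_{i\in C\cap V_2}d_i\le d_C/2$.
Follow the proof of Theorem~\ref{thm:markov}, with vectors in place of paths and
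with no state blocks. Now $Z$ takes values in $\RN^d$. Lemma~\ref{lem:dim},
applied to $\zeta(u,W)$ for each $u$, gives $\delta(U,Z)\le d$ a.s. Step~4
therefore yields $\Theta=Q(\rho_I)^{2d}\le Q(\rho_I)^{d_C}$.

For the last statement, note that an intervention keeps an explicit SCM explicit,
and can only replace entries of $\Gamma$ by zero. This does not increase the
spectral radius of a nonnegative matrix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Given $E_1=\alpha$ and $E_2=\beta$, the equations for $(X_3,X_4)$ are linear with
constant input. Their eigenvalues $-1\pm\rho\sqrt{\alpha\beta}$ have negative
real part, so every solution equilibrates. In the equilibration, the only entries
of $\Gamma$ that can be nonzero are $\Gamma_{34}=\Gamma_{43}=\rho$.

Let $\varphi$ be the standard Gaussian density on $\RN^m$. Given
$(\alpha,\beta)$, the limit $(X_3^*,X_4^*)$ has density
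\[
  (1-\rho^2\alpha\beta)^m\,\varphi(x_3-\rho\alpha x_4)\,\varphi(x_4-\rho\beta x_3).
\]
Let $P_{\alpha\beta}$ be the conditional probabilities of the signs given
$(X_3^*,X_4^*)$. The Gaussian factors cancel in
$P_{+-}P_{-+}/(P_{++}P_{--})$, which therefore equals $Q(\rho)^{2m}$. This is a
lower bound for the odds ratio. The set $\{3,4\}$ $d$-separates $1$ from $2$, so
Theorem~\ref{thm:equilibrium} gives the matching upper bound. For the cut with
$V_1=\{X_1,X_3,E_1,E_3\}$ we have $D_1=D_2=m$, which gives equality in
Theorem~\ref{thm:markov}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
The resulting model is explicit. No equation contains a derivative of another
process, so every instantaneous edge has its tail in $O\cup I$. The nodes of $I$
have no endogenous parents. Every algebraic loop therefore lies in
$O\setminus I$, and by assumption there is none. Now apply Lemma~\ref{lem:cut}
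and Theorem~\ref{thm:markov}(a).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ben73} C.~H. Bennett. Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17:525--532, 1973.
\bibitem{BM26} P.~Boeken and J.~M. Mooij. Causal graphs, Markov properties and
do-calculus for stochastic differential equations. arXiv:2607.12140, 2026.
\bibitem{BBM} S.~Bongers, T.~Blom, and J.~M. Mooij. Causal modeling of dynamical
systems. arXiv:1803.08784.
\bibitem{BFPM21} S.~Bongers, P.~Forr\'e, J.~Peters, and J.~M. Mooij. Foundations
of structural causal models with cycles and latent variables.
\emph{Annals of Statistics}, 49:2885--2915, 2021.
\bibitem{Dar09} A.~Darwiche. \emph{Modeling and Reasoning with Bayesian
Networks}. Cambridge University Press, 2009.
\bibitem{FM17} P.~Forr\'e and J.~M. Mooij. Markov properties for graphical models
with cycles and latent variables. arXiv:1710.08775, 2017.
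\bibitem{GR22} A.~Ganguly and K.~Ramanan. Interacting jump processes preserve
semi-global Markov random fields on path space. arXiv:2210.09253, 2022.
\bibitem{GVP90} D.~Geiger, T.~Verma, and J.~Pearl. Identifying independence in
Bayesian networks. \emph{Networks}, 20:507--534, 1990.
\bibitem{HS12} M.~Hochman and P.~Shmerkin. Local entropy averages and projections
of fractal measures. \emph{Annals of Mathematics}, 175:1001--1059, 2012.
\bibitem{IS94} Y.~Iwasaki and H.~A. Simon. Causality and model abstraction.
\emph{Artificial Intelligence}, 67:143--194, 1994.
\bibitem{KN97} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}.
Cambridge University Press, 1997.
\bibitem{LRW21} D.~Lacker, K.~Ramanan, and R.~Wu. Locally interacting diffusions
as Markov random fields on path space. \emph{Stochastic Processes and their
Applications}, 140:81--114, 2021.
\bibitem{Lau24} S.~Lauritzen. Total variation convergence preserves conditional
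independence. arXiv:2401.06177, 2024.
\bibitem{Mau93} U.~M. Maurer. Secret key agreement by public discussion from
common information. \emph{IEEE Transactions on Information Theory},
39:733--742, 1993.
\bibitem{MJS13} J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf. From ordinary
differential equations to structural causal models: the deterministic case. In
\emph{Proceedings of UAI}, 2013.
\bibitem{Nea00} R.~M. Neal. On deducing conditional independence from
$d$-separation in causal graphs with feedback. \emph{Journal of Artificial
Intelligence Research}, 12:87--91, 2000.
\bibitem{Nie24} W.~Niemiro. Causal graphs, composable stochastic processes and
conditional independence. \emph{Applicationes Mathematicae}, 51:109--130, 2024.
\bibitem{PD96} J.~Pearl and R.~Dechter. Identifying independencies in causal
graphs with feedback. In \emph{Proceedings of UAI}, 1996.
\bibitem{Spi95} P.~Spirtes. Directed cyclic graphical representations of feedback
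models. In \emph{Proceedings of UAI}, 1995.
\end{thebibliography}

\end{document}
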